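# One-by-One Unmasking in Polylogarithmic Time: Symbolic Decoding of Masked Diffusion Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

An accurate masked diffusion model samples its data distribution when it unmasks one token per step, but this takes $D$ consecutive forward passes for $D$ tokens. Unmasking several tokens at once loses their dependence, and algorithms that treat the denoiser as an oracle need polynomially many rounds in general. We show that this trade-off disappears when the sampler uses the structure of the network. Suppose that the one-token marginals of a distribution are computed, to inverse-polynomial accuracy near typical contexts, by a constant-depth softmax transformer with analytic activations and polylogarithmic width and weight norms. Then the distribution can be sampled within total variation distance $1/D$ in polylogarithmic parallel time, with the expected work of polylogarithmically many forward passes. No mixing or graphical structure is assumed. The algorithm attaches a formal variable to each position and evaluates the network on polynomials in these variables. We prove that the polynomials stay sparse by combining the switching lemma with the chain rule for the data distribution. On the same class, every choose-then-sample rule can require $\Omega(\sqrt D)$ steps, and our work bound is essentially optimal under the strong exponential time hypothesis.

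## 1 Introduction

Masked diffusion models predict every masked token in one forward pass, which suggests that they should generate much faster than autoregressive models. However, a pass returns only one-token marginals. Tokens drawn in the same step are conditionally independent, whether or not the data are.

Hayakawa et al. (2026) study how far a pretrained model of this kind can be accelerated without retraining. They approximate the MaskGIT sampler by a *choose-then-sample* (CTS) algorithm and show that CTS is unbiased when it unmasks one token per step. To approach this limit cheaply, they propose partial caching, which opens the transformer and recovers some of the dependence within a step. This leaves a basic question. Can access to the network recover *all* of the dependence, at about the cost of a few passes?

Oracle access is not enough for general distributions. With polynomially many parallel queries to exact marginals, $\tilde O(\sqrt D)$ rounds suffice (Anari et al., 2025), and $\tilde\Omega(D^{1/3})$ rounds are necessary (Anari et al., 2024).

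In this paper, we answer the question affirmatively, up to polylogarithmic factors, for accurate constant-depth transformers of moderate norm. Attention logits may be polylogarithmic in $D$. A head can therefore retrieve a single token, and one wrong token can change every hidden state. Our contributions are as follows:

- In Section 3, we introduce the *symbolic sampler* and show that it reproduces one-by-one unmasking in polylogarithmic time and near-quadratic work (Theorem 1). The underlying result applies to constant-depth circuits (Theorem 3). In particular, marginals computable in $\mathsf{AC}^0$ imply sampling in polylogarithmic parallel time.
- In Section 4, we show that order selection cannot achieve this. A one-layer transformer can force $\Omega(\sqrt D)$ steps on every adaptive CTS rule (Proposition 7). We also show that the work bound is conditionally optimal (Proposition 8).

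The results are asymptotic, and the powers of $\log D$ grow with the number of layers. All proofs are in the appendix.

## 2 Preliminaries

Let $q$ be a distribution on $\mathcal S^D$, where $V=|\mathcal S|\le \mathrm{poly}(D)$. A *context* is an element $x$ of $(\mathcal S\cup\{\mathtt M\})^D$, where $\mathtt M$ is the mask. We write $q(x)$ for the probability of its unmasked tokens and $q_i(\cdot|x)$ for the conditional law at a masked position $i$. The context that reveals a string $X$ on a set $U$ is $X_U$.

Throughout, $D$ is sufficiently large and
$$s:=2\lceil\log^2 D\rceil .$$
The notation $\tilde O$ hides powers of $\log D$ that depend on the depth and on the exponents in our assumptions. *Time* and *work* refer to a randomized parallel random-access machine.

### 2.1 Masked diffusion and one-by-one sampling

Give the positions independent uniform times $\tau_i\in[0,1]$. Unmask them in increasing order of time, drawing each token from $q_i(\cdot|x)$ at the current context $x$. By the chain rule, the output $X$ has law $q$ and is independent of the times; see also Hayakawa et al. (2026, Proposition 3). The context at time $u$ is thus $X_U$, where $U$ contains each position independently with probability $u$. We denote its law by $\mu_u$.

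### 2.2 Transformer denoisers

A transformer starts from a table of embeddings $h_i^0=e(i,x_i)$. Each head of layer $\ell\in[L]$ has a score map $\sigma$ and a value map $\nu$, and computes
$$a_i=\frac{\sum_j \exp(\sigma(h_i^{\ell-1},h_j^{\ell-1}))\,\nu(h_j^{\ell-1})}{\sum_j \exp(\sigma(h_i^{\ell-1},h_j^{\ell-1}))}.$$
The state $h_i^\ell$ is a function $F^\ell$ of $h_i^{\ell-1}$ and the head outputs at $i$. The prediction is $p_i(a|x)\propto\exp(o_a(h_i^L))$.

**Definition 1.** The transformer is *$\Lambda$-regular* if its width, number of heads and embedding norms are at most $\Lambda$, and each map $\sigma,\nu,F^\ell,o_a$ has the following property. Around every argument that occurs on some input, it extends holomorphically to the complex ball of radius $1/\Lambda$, with norm at most $\Lambda$. On these balls it is evaluated to $k$ bits by a given Boolean circuit of size $\mathrm{poly}(\Lambda,k)$.

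This covers dot-product attention, residual connections, GELU or SiLU networks, and layer normalization with a fixed positive stabilizer. For fixed $L$, one can take $\Lambda$ polynomial in the width and the weight norms. When $\Lambda\le\mathrm{polylog}(D)$, a standard forward pass takes $\tilde\Theta(D(D+V))$ work.

**Definition 2.** A set $\mathcal A$ of contexts of positive probability is *typical* if the following holds for every $k$. Let $X\sim q$, and let $U$ be an independent uniform $k$-subset of $[D]$. With probability at least $1-D^{-3}$, the set $\mathcal A$ contains every context of positive probability that extends $X_U$ by at most $2s$ tokens.

A transformer is *accurate for $q$* if $|p_i(a|x)-q_i(a|x)|\le 1/(D^3V)$ for all $x$ in some typical set, all masked $i$, and all $a$.

An exact denoiser is accurate. Nothing is required on contexts of probability zero.

## 3 Symbolic reformulation of one-by-one sampling

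Our main result is the following.

**Theorem 1 (Sampling at the cost of polylogarithmically many passes).** *Fix $L$ and let $\Lambda\le\mathrm{polylog}(D)$. There is an algorithm that, given a $\Lambda$-regular $L$-layer transformer that is accurate for $q$, outputs a sample whose law is within total variation distance $1/D$ of $q$. It takes $\mathrm{polylog}(D)$ time and $\tilde O(D(D+V))$ expected work.*

The algorithm knows nothing about $q$ beyond the network. We first convert the network into a shallow circuit, and then parallelize one-by-one sampling from that circuit.

### 3.1 Shallow denoisers

Let $M\le\mathrm{poly}(D)$ and $\log_2 M\le w\le\mathrm{polylog}(D)$. A *trunk* is a constant-depth circuit on $w$-bit words. Its $D$ input words encode a context, with the zero word for $\mathtt M$. It has two kinds of gates:

- A *local gate* computes a word from earlier bits by a Boolean circuit with at most $w$ gates of fan-in two.
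- A *max gate* returns the lexicographically largest of any number of words.

The number of gates plus the total fan-in of the max gates is at most $M$. For each position $i$, the trunk outputs a word $b_i(x)$. A *readout* circuit $f_i$ turns this word and uniform random bits $\omega_i$ into a token. The readouts have fan-in two, polylogarithmic depth and total size $\tilde O(M)$. Let $\pi_i(\cdot|x)$ be the law of $f_i(b_i(x),\omega_i)$.

**Definition 3.** A *shallow denoiser for $q$* of size $M$ consists of readouts and a random trunk. The trunk is built from independent seeds $\theta_0,\dots,\theta_D$ in polylogarithmic time and $\tilde O(M)$ work, and $b_i$ uses only $\theta_0$ and $\theta_i$. For all $x$ in some typical set and all masked $i$, we require:

- **(A1)** With probability at least $1-2^{-s^2}$, every $a$ with $\pi_i(a|x)>0$ satisfies $\pi_i(a|x)\ge 1/(D^3V)$ and $e^{-1/s}\le\pi_i(a|x)/q_i(a|x)\le e^{1/s}$.
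- **(A2)** $\mathbb E_{\theta_0}\,d_{\rm TV}\big(\mathbb E_{\theta_i}\pi_i(\cdot|x),\,q_i(\cdot|x)\big)\le 1/(10D^2)$.

The seeds are needed because constant-depth circuits cannot compute an average of $D$ numbers to high precision. They can, however, compute a coarse estimate whose bias is tiny.

**Proposition 2.** *A transformer as in Theorem 1 yields a shallow denoiser for $q$ of size $\tilde O(D(D+V))$.*

**Theorem 3 (Shallow denoisers give parallel samplers).** *Given a shallow denoiser for $q$ of size $M$, one can sample within total variation distance $1/D$ of $q$ in $\mathrm{polylog}(D)$ time and $\tilde O(M)$ expected work.*

These two statements imply Theorem 1. Their proofs are in Appendices A.5 and A.4, respectively.

Theorem 3 also applies without seeds. Suppose that $\mathcal S=\{0,1\}$ and that an $\mathsf{AC}^0$ circuit with $M$ wires computes all conditional marginals of $q$ to accuracy $1/(2D^3)$. An OR gate is a max gate, so rounding probabilities below $1/(32D^2)$ to zero gives a shallow denoiser. Hence $q$ can be sampled in polylogarithmic time with $\tilde O(M)$ expected work.

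### 3.2 Symbolic sampler

We divide time into windows. For a parameter $\kappa=1/\mathrm{polylog}(D)$, set
$$u_0=D^{-3},\qquad u_{n+1}=u_n+\kappa\min\{u_n,1-u_n\},$$
and stop once $u_n\ge1-D^{-3}$. There are $O(\kappa^{-1}\log D)$ windows. Each uses fresh seeds and fresh bits $\omega$.

Consider one window. Let $z$ be its initial context, $J$ the set of positions whose times fall in it, and $\prec$ their order. Expand the trunk and the readouts into a Boolean circuit of polylogarithmic depth and size $\tilde O(M)$, using constants and binary AND and XOR gates. Each max gate becomes a balanced tournament.

For $S\subset J$, the *run on $S$* starts at $z$ and unmasks only the positions of $S$, one at a time in the order $\prec$. Position $j$ receives the token $f_j(b_j(x),\omega_j)$, where $x$ is the current context. All runs share the same seeds and bits. Write $S_{\prec j}=\{k\in S:k\prec j\}$.

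For a trunk wire $v$, let $G_v(S)$ be its value at the end of the run on $S$. For a wire $v$ of the readout $f_j$, let $G_v(S)$ be its value at the end of the run on $S_{\prec j}$. Each $G_v$ is a unique multilinear polynomial over $\mathbb F_2$ in the indicators $y_j=\mathbf 1[j\in S]$. With the rule $y_j^2=y_j$, these polynomials satisfy:

- **(I1)** The polynomial of a gate is the sum or product of those of its inputs.
- **(I2)** The inputs of $f_j$ are the polynomials of $b_j$, with $y_k$ set to zero for all $k\succeq j$.
- **(I3)** The trunk inputs at $j\in J$ are $y_j$ times the outputs of $f_j$. The other trunk inputs are the constants given by $z$.

The *symbolic sampler* solves these identities one degree at a time:

- **(SS1)** For $n=0,\dots,s$, evaluate the trunk and then the readouts on polynomials, discarding monomials of degree above $n$. In (I3), use the readout outputs of the previous pass, or zero when $n=0$.
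- **(SS2)** Abort if any wire has a monomial of degree above $s/2$.
- **(SS3)** Set every $y_j=1$ in the trunk inputs, and commit the resulting tokens.

**Proposition 4 (The symbolic sampler is exact).** *Pass $n$ computes the terms of degree at most $n$ of every $G_v$. If (SS2) does not abort, then (SS3) returns the run on $J$.*

For example, suppose that two binary tokens $1\prec2$ must be equal, and that in isolation they would be drawn as $a_1$ and $a_2$. The value of token 2 is then $y_2(a_2+(a_1+a_2)y_1)$. A wire testing whether both tokens are present and unequal carries
$$y_1y_2\big(a_1+a_2+(a_1+a_2)y_1\big)=0.$$
Independent guesses for the two tokens could fire this wire and corrupt every later state. The symbolic sampler represents only contexts that some one-by-one run produces.

### 3.3 Why the polynomials stay small

A polynomial $G_v$ could have exponentially many terms. We exclude this in two steps.

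Let $J'$ be a set of positions. Say that $G:2^{J'}\to\mathbb F_2$ is *$R$-certified* if every $S\subset J'$ with $|S|\le s$ has a set $Q(S)\subset J'\setminus S$ of size at most $R$ such that
$$G(S\cup P)=G(S)\quad\text{for all }P\subset J'\setminus(S\cup Q(S))\text{ with }|P|\le s.$$

**Proposition 5 (Runs have small certificates).** *There is $\kappa'=1/\mathrm{polylog}(D)$ with the following property. Fix $u\in(0,1)$ and an order $\prec$ on $[D]$. Independently draw $z\sim\mu_u$, the seeds of a shallow denoiser for $q$, and the bits $\omega$. Let $J'$ contain each masked position independently with probability $\kappa'\min\{u,1-u\}/(1-u)$. With probability at least $1-2D^{-3}$, every $G_v$ is $s^3w$-certified on $J'$.*

This is the central step. For a *fixed* string, a random mask is a random restriction, so the switching lemma makes every wire a shallow decision tree. Here there is no fixed string, because different runs put different tokens at the same position. We use the chain rule for $q$ to compare the tokens that could disturb a given run with a single string drawn from the posterior.

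**Proposition 6 (Certificates give sparsity).** *Let $G$ be $R$-certified on $J'$. Let $J$ retain each element of $J'$ independently with probability $1/(4s^2R)$. Let $N$ be the number of monomials of degree at most $s$ in the restriction of $G$ to subsets of $J$. Then $\mathbb E N^2\le8$. The probability that one of these monomials has degree above $s/2$ is at most $2^{-s}$.*

Thus a symbolic pass costs, in expectation, only a polylogarithmic factor more than an ordinary pass.

## 4 Limits of choose-then-sample algorithms

In each step, a CTS algorithm chooses a set of masked positions and draws their tokens independently from the current marginals. We allow the choice to be randomized, to depend on the whole history, and to use full knowledge of $q$. This includes the untempered moment, Halton and hybrid samplers of Hayakawa et al. (2026).

**Proposition 7 (Order selection is not enough).** *Let $D=m^2+1$. There is a distribution $q$ on $\{0,1\}^D$ with an accurate, $\mathrm{polylog}(D)$-regular, one-layer transformer, such that every CTS algorithm using the marginals of $q$ needs $\Omega(\sqrt D)$ steps to reach total variation distance $1/2$.*

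The work in Theorem 1 also cannot be improved by a polynomial factor. This follows from the standard reduction from orthogonal vectors to attention (Keles et al., 2023; see also Alman and Song, 2023).

**Proposition 8.** *Assume the randomized strong exponential time hypothesis. For no $\epsilon>0$ can the sampling problem of Theorem 1 be solved with $O(D^{2-\epsilon})$ expected work, even for $V=2$ and $L=1$.*

## 5 Related work

**Unmasking schedules.** Lavenant and Zanella (2025) and Chen et al. (2025) characterize the factorization error of random-order schedules. Wen et al. (2026) prove lower bounds for deterministic adaptive rules, in the spirit of Proposition 7. Faster sampling is known under structural assumptions, such as conditional mixing (Sheriff, 2026) or a hidden forest (Kawata et al., 2026). Our assumption concerns the complexity of the denoiser instead.

**Parallel sampling from marginals.** The oracle bounds of Anari et al. (2024; 2025) are the closest general results. Chen and Wang (2026) prove a near-linear query lower bound for an approximate oracle. Theorem 1 is consistent with these lower bounds because it restricts the denoiser and reads its weights. Anari et al. (2023) obtain polylogarithmic time from weighted counting under a transport-stability condition. Jiang et al. (2025) go in the opposite direction to ours: they start from a shallow sampling circuit and construct a few-step diffusion model.

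**Caching and fixed-point decoding.** Caches for bidirectional transformers usually reuse stale states and are approximate (Ma et al., 2025; Hayakawa et al., 2026). Chen et al. (2026) memoize some computations, including first-layer attention statistics, without loss. Step (SS1) is a Jacobi iteration in the sense of Song et al. (2021), carried out in a truncated polynomial ring.

**Circuit complexity and proof techniques.** Hao et al. (2022) place unique hard attention in $\mathsf{AC}^0$, and Hahn and Rofin (2024) study the sensitivity of soft attention. We use the switching lemma of Håstad (1986) in the form given by Harsha et al. (2023). Building certificates from disjoint sensitive blocks follows Nisan (1991), and our bound on the number of such blocks is the argument of Erdős and Tetali (1990). The recursive exploration resembles that of Nguyen and Onak (2008). Estimating an analytic function of a mean by a random Taylor term is a standard idea, related to Bernoulli factories (Nacu and Peres, 2005).

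## 6 Conclusion

For accurate constant-depth transformers of moderate norm, an entire sample costs only polylogarithmically more than one forward pass, in both time and work. The dependence that parallel unmasking loses can be recovered from the network itself, without retraining.

The result has three main limitations. First, the polylogarithmic factors are large, and we do not claim a practical speedup. Second, Definition 2 is stronger than a small average training loss. It also generally fails for tempered samplers such as MaskGIT, whose conditionals need not come from one joint distribution. Third, analyticity excludes ReLU. Whether a bound on the training loss alone suffices remains open.

## A Proofs

We repeatedly use that $D^{O(s)}=2^{o(s^2)}$ and that $2^{-s}$ is smaller than every inverse polynomial in $D$.

### A.1 Proof of Proposition 4

The monomials of degree above $n$ span an ideal, so truncation commutes with (I1). It also commutes with (I2). The outputs of $f_j$ do not involve $y_j$, so the multiplication in (I3) raises every degree by exactly one. The first claim follows by induction on $n$.

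Suppose that (SS2) does not abort. The computed polynomials then have degree at most $s/2$. When we substitute them into (I1)–(I3), both sides have degree at most $s$ and agree up to degree $s$. The identities therefore hold without truncation.

These identities have only one solution. Indeed, the trunk values at a set $S$ are determined by the trunk values at the proper subsets $S_{\prec j}$, $j\in S$, and the readout values are determined by trunk values. Hence the computed polynomials are the $G_v$. Setting every $y_j=1$ evaluates them at $J$. ∎

### A.2 Proof of Proposition 5

We use the following result. A *$\rho$-random restriction* leaves each variable free independently with probability $\rho$, and otherwise fixes it to a uniform bit.

> **Theorem (Harsha et al., 2023, Theorem 1.1).** Let $f$ be an AND–OR formula of depth $d+1$ and size at most $\Sigma$. Under a $\rho$-random restriction, $f$ has decision-tree depth at least $t$ with probability at most $(\rho\lambda)^t$, where $\lambda=O\big(32^d(d^{-1}\log\Sigma+1)^d\big)$.

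Every wire of the expanded trunk has a formula of constant depth and size $2^{O(w)}$ in the input bits. A wire in a local gate is a function of $O(w)$ earlier bits, so it has a DNF of this size. A wire in a tournament is a function of two partial maxima. A bit of a partial maximum is 1 exactly when some candidate has that bit set and is at least every other candidate, which is again such a formula. Composing constantly many levels proves the claim.

We may thus use a common $\lambda=\mathrm{polylog}(D)$, with $\lambda\ge1$, for all trunk wires. Set
$$\kappa_0=\frac1{2\lambda},\qquad \kappa_1=\frac1{1000s^3w^2},\qquad \kappa'=\kappa_0\kappa_1,\qquad \bar u=\min\{u,1-u\},\qquad \rho=\frac{\kappa_0\bar u}{1-u}.$$
Then $J'$ has density $\kappa_1\rho$ among the masked positions.

**Step 1: a fixed string has shallow trees.** Write $z=X_U$ with $X\sim q$. Let $K$ be an auxiliary set containing each position outside $U$ independently with probability $\rho$. Call $(X,K)$ *flat* if, for every trunk wire $v$ and every $B\subset[D]$ with $|B|\le s$, the function
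$$A\mapsto v(X_{U\cup B\cup A}),\qquad A\subset K,\tag{1}$$
has a decision tree of depth at most $s^2$.

Fix the seeds, $X$, $v$ and $B$. Each input bit of the trunk is then a constant or the indicator that one position is unmasked. The pair $(U,K)$ fixes each indicator to 1 with probability $u$, leaves it free with probability $\kappa_0\bar u$, and otherwise fixes it to 0.

This restriction can be generated in two stages. First, fix each indicator to 1 with probability $u-\bar u(1-\kappa_0)/2$ and to 0 with probability $1-u-\bar u(1+\kappa_0)/2$. Both numbers are nonnegative, and the remaining probability is $\bar u$. Second, apply a $\kappa_0$-random restriction to the remaining indicators.

The theorem and a union bound show that flatness fails with probability at most $D^{O(s)}2^{-s^2}$. By Markov's inequality, outside an event of probability $2^{-s^2/3}$ over $z$ and the seeds,
$$\mathbb P\big((X,K)\text{ is not flat}\mid z,\text{seeds}\big)\le2^{-s^2/2}.\tag{2}$$

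Next, apply typicality and take a union bound in (A1). Outside an event of probability $D^{-3}+2^{-s^2/2}$, the conclusion of (A1) holds at all extensions of $z$ by at most $2s$ tokens that have positive probability.

Fix $z$ and the seeds with both properties. By induction along a run, every run on at most $2s$ positions stays in contexts of positive probability.

**Step 2: disturbing sets.** Runs are defined on all sets of masked positions, whether or not they lie in $J'$. Fix a trunk wire $v$ and such a set $S$ with $|S|\le s$. Condition on $\omega_S$, and let $x_S$ be the tokens of the run on $S$.

An *observable* is either $(v,\infty)$ or a pair $(v',k)$, where $k\in S$ and $v'$ is a wire of $b_k$. There are at most $2sw$ observables. A set $P$ of masked positions, disjoint from $S$, *changes* $(v',k)$ if
$$G_{v'}((S\cup P)_{\prec k})\ne G_{v'}(S_{\prec k}).$$
Here every position precedes $\infty$. Call $P$ *disturbing* if it changes some observable.

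Let $E_P$ be the event that $P\subset J'$ and $P$ is an inclusion-minimal disturbing set. We will prove
$$\sum_{1\le|P|\le s}\mathbb P(E_P)\le\tfrac12.\tag{3}$$

Assign to each minimal disturbing set a changed observable $(v',k)$ with $k$ earliest, breaking ties by a fixed rule. Fix this observable and put $S'=S_{\prec k}$. If $P$ is assigned to it, then $P=P_{\prec k}$ by minimality. Moreover, every position of $S'$ reads the same word in the runs on $S$ and $S\cup P$, so it receives the same token.

Let $\mathcal X_P$ be the set of token vectors $x_P$ that occur in the run on $S\cup P$ for some $\omega_P$ under which $P$ is minimal disturbing and assigned to $(v',k)$.

**Step 3: comparison with the posterior.** Take $x_P\in\mathcal X_P$. For $j\in S'\cup P$, let $c_j$ be $z$ extended by the tokens of $(x_{S'},x_P)$ that precede $j$. For $j\in S'$, define $c_j^0$ in the same way using only $x_{S'}$.

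The probability over $\omega_P$ that the run on $S'\cup P$ produces $(x_{S'},x_P)$ is $\prod_{j\in P}\pi_j(x_j|c_j)$. Since $b_j(c_j)=b_j(c_j^0)$ for $j\in S'$, we have
$$\prod_{j\in P}\pi_j(x_j|c_j)=\frac{\prod_{j\in S'\cup P}\pi_j(x_j|c_j)}{\prod_{j\in S'}\pi_j(x_j|c_j^0)}\le e^3\,\frac{q(x_{S'},x_P|z)}{q(x_{S'}|z)}=e^3q(x_P|z,x_{S'}).$$
The inequality applies (A1) to at most $3s$ factors and then uses the chain rule for $q$.

Now draw $X\sim q(\cdot|z,x_{S'})$ and, independently, $K$ as in Step 1. Since $\mathbb P(P\subset J')=\kappa_1^{|P|}\,\mathbb P(P\subset K)$, the contribution of our observable to (3) is at most
$$e^3\,\mathbb E\sum_{n=1}^s\kappa_1^n\,\#\{P\subset K\setminus S:\ |P|=n,\ X_P\in\mathcal X_P\}.\tag{4}$$
By (A1), $q(x_{S'}|z)\ge D^{-O(s)}$. By (2), pairs $(X,K)$ that are not flat therefore contribute at most $D^{O(s)}2^{-s^2/2}$ to (4).

**Step 4: counting for a flat string.** Fix a flat pair $(X,K)$ and decision trees for the functions (1). We explore a set $P$ counted in (4) by membership queries, never repeating a query:

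- First evaluate the tree for $v'$, with $B=S'$, at $A=P$.
- For each newly found $j\in P$, evaluate the trees for the $w$ wires of $b_j$, with $B=S'_{\prec j}$, at $A=P_{\prec j}$. Variables that do not precede $j$ are read as zero without a query.

Let $P^*\subset P$ be the set of elements found. Every evaluated tree follows the same path if $P$ is replaced by $P^*$.

We claim that $P^*=P$. Choose bits $\omega_P$ witnessing $X_P\in\mathcal X_P$, and suppose that $P^*$ is not disturbing for these bits. In the run on $S\cup P^*$, the positions of $S'$ then receive the tokens $x_{S'}=X_{S'}$. By induction along $\prec$, each $j\in P^*$ sees the context $X_{U\cup(S'\cup P^*)_{\prec j}}$. Its trees show that it reads the same word as in the run on $S\cup P$, so it receives $X_j$.

The first tree now shows that $(v',k)$ has the same value in the runs on $S\cup P^*$ and $S\cup P$. Hence $P^*$ changes this observable, a contradiction. So $P^*$ is disturbing, and minimality gives $P^*=P$.

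The exploration rule does not depend on $\omega_P$. If $|P|=n$, it makes at most $s^2(1+nw)$ queries, and $P$ is determined by which $n$ of them are answered positively. The count in (4) is therefore at most
$$\binom{s^2(1+nw)}{n}\le(2es^2w)^n .$$
Summing over $n$ and over the observables bounds the left side of (3) by
$$2sw\cdot e^3\cdot4es^2w\kappa_1+o(1)=\frac{8e^4}{1000}+o(1)<\frac12 .$$

**Step 5: certificates.** Given $\omega_S$, the event $E_P$ depends only on $\omega_P$ and $P\cap J'$. Such events are independent for pairwise disjoint sets. By (3), the probability that $s^2$ of them occur on pairwise disjoint sets is at most $2^{-s^2}$. A union bound over $v$ and $S$ shows that no such family exists, except with probability $2^{-s^2/2}$.

Take a maximal disjoint family of sets $P$ with $|P|\le s$ for which $E_P$ occurs, and let $Q_v(S)$ be its union. Then $|Q_v(S)|\le s^3$. A set $P\subset J'\setminus(S\cup Q_v(S))$ of size at most $s$ contains no minimal disturbing set, so $G_v(S\cup P)=G_v(S)$.

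A wire of $f_j$ is a function of the $w$ values $G_{v'}(S_{\prec j})$, where $v'$ ranges over the wires of $b_j$. The union of the sets $Q_{v'}(S_{\prec j})\setminus S$ is thus a certificate for it, of size at most $s^3w$. The failure probabilities sum to less than $2D^{-3}$. ∎

### A.3 Proof of Proposition 6

Build a decision tree as follows. Start with $S=\emptyset$, and query the elements of $Q(S)$ that have not yet been queried. When an answer is positive, add that element to $S$ and continue with the new $Q(S)$. Stop and output $G(S)$ when $|S|=s$ or all of $Q(S)$ is known to be absent.

The tree agrees with $G$ on sets of size at most $s$. The coefficient of a monomial depends only on the values at subsets of its support, so the tree and $G$ have the same terms of degree at most $s$. The polynomial of the tree is
$$\sum_{\text{leaves with output }1}\ \prod_{j\text{ answered yes}}y_j\prod_{j\text{ answered no}}(1+y_j).$$

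Call a sequence of distinct positions $(j_1,\dots,j_n)$, with $n\le s$, *admissible* if
$$j_k\in\bigcup_{0\le l<k}Q(\{j_1,\dots,j_l\})\quad\text{for every }k.$$
Every monomial of degree at most $s$ has an admissible ordering: take a leaf that produces it, list the positive answers in order, and then list the remaining variables. Each entry of an admissible sequence has at most $sR$ possible values given the earlier entries.

Put $\kappa_2=1/(4s^2R)$. The probability that $J$ contains an admissible sequence longer than $s/2$ is at most $\sum_{n>s/2}(sR\kappa_2)^n\le2^{-s}$.

For the second moment, fix an admissible sequence of length $n$. At most $2^{a+b}s^a(sR)^b$ admissible sequences have $a$ entries in it and $b$ entries outside it, and necessarily $a\le n$. Hence
$$\mathbb EN^2\le\sum_{n\ge0}(sR\kappa_2)^n\sum_{a\le n}(2s)^a\sum_{b\ge0}(2sR\kappa_2)^b\le4\sum_{n\ge0}(2s^2R\kappa_2)^n=8.\qquad∎$$

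### A.4 Proof of Theorem 3

Take $R=s^3w$ and $\kappa=\kappa'/(4s^2R)$. Let $T=\mathrm{polylog}(D)$ be the number of windows.

**One window.** Store polynomials as sorted lists of monomials. A gate whose inputs have $N_1$ and $N_2$ terms takes $\tilde O((N_1+1)(N_2+1))$ work and polylogarithmic time, by parallel sorting and cancellation.

Suppose that the window starts at time $u$ from $z\sim\mu_u$. Its ordered set $J$ can be generated by choosing a uniform order on $[D]$, drawing $J'$ as in Proposition 5, and thinning it as in Proposition 6.

Condition on the event of Proposition 5. Every pass holds only terms of the true polynomials, by Proposition 4. Proposition 6 and the Cauchy–Schwarz inequality therefore bound the expected work by some $W=\tilde O(M)$. Step (SS2) aborts with probability $\tilde O(M)2^{-s}$.

We also abort before any circuit level that would take the work of the window above $2DTW$. By Markov's inequality, this has probability at most $1/(2DT)$. Finally, we abort if some $\tau_i$ lies in no window, which has probability at most $2D^{-2}$. After an abort, the output is arbitrary.

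**All windows.** Let the *uninterrupted process* commit the run on $J$ in every window. By Proposition 4, the algorithm agrees with it unless it aborts.

Couple this process token by token with the exact sampler of Section 2.1, using the same times. Each position is drawn only once, so its seed $\theta_i$ and bits $\omega_i$ are fresh. While the contexts agree, we can therefore use a maximal coupling of $\mathbb E_{\theta_i}\pi_i(\cdot|x)$ and $q_i(\cdot|x)$, given the current $\theta_0$. The exact trajectory is independent of these shared seeds. By (A2) and typicality, the processes ever disagree with probability at most
$$D\Big(\frac1{10D^2}+D^{-3}\Big)\le\frac1{5D}.$$

The probability that they agree up to the start $u$ of a window and have context $z$ there is at most $\mu_u(z)$. Given this past, the randomness of the window has the law analyzed above. The total variation error is thus at most
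$$\frac1{5D}+2D^{-2}+T\Big(2D^{-3}+\tilde O(M)2^{-s}+\frac1{2DT}\Big)\le\frac1D .$$
The expected work per window is at most $W+2DTW\,(2D^{-3}+1/(5D))=\tilde O(M)$. There are $T(s+1)$ passes, each of polylogarithmic time. ∎

### A.5 Proof of Proposition 2

We first show how to estimate an analytic function of a mean from few samples.

**Lemma 9.** *Let $B\ge1$, $0<\eta\le1/12$ and $0<\delta\le\eta/(8B)$. Let $\xi$ be a real random vector whose dimension and norm are at most $B$, and let $\mu$ be real with $\|\mathbb E\xi-\mu\|\le\delta$. From $\mathrm{poly}(B,1/\eta,\log(1/\delta))$ independent copies of $\xi$, one can compute a real vector $c$, a complex vector $c'$ and a complex number $\alpha$ with the following property.*

*Outside an event of probability $\delta$ that depends only on $c$, both vectors lie in the complex ball of radius $1/B$ about $\mu$. Moreover, for every $g$ that is holomorphic on this ball, real at real points and bounded by $\Gamma$, the estimate*
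$$\zeta=g(c)+\mathrm{Re}\big[\alpha\,(g(c')-g(c))\big]$$
*satisfies $\|\zeta-g(\mu)\|\le13\eta\Gamma$ and $\|\mathbb E[\zeta|c]-g(\mu)\|\le8B^2\Gamma\delta$.*

*Proof.* Put $r=\eta/(2B)$. By Hoeffding's inequality, an average of polynomially many copies is within $r/2$ of $\mu$ with probability at least $1-\delta$. Let $c,\bar\xi_1,\bar\xi_2,\dots$ be independent such averages, and condition on a value of $c$ with $\|c-\mu\|\le r/2$.

Let $\Delta_k$ be the projection of $\bar\xi_k-c$ onto the ball of radius $r$. The projection changes this vector with probability at most $\delta$. Hence $\mu':=c+\mathbb E\Delta_k$ satisfies $\|\mu'-\mu\|\le\min\{3B\delta,\,3r/2\}$.

Draw $n\ge1$ with probability $2^{-n}$, and draw independent uniform points $\phi_1,\dots,\phi_n$ of the unit circle. Set
$$c'=c+\frac1{n\eta}\sum_{k=1}^n\phi_k\Delta_k,\qquad \alpha=\frac{(2n\eta)^n}{n!}\prod_{k=1}^n\bar\phi_k .$$
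Then $\|c'-c\|\le1/(2B)$ and $|\alpha|\le(2e\eta)^n\le6\eta$. Cauchy's formula gives
$$\mathbb E_\phi\big[\alpha(g(c')-g(c))\big]=\frac{2^n}{n!}\nabla^ng(c)[\Delta_1,\dots,\Delta_n].$$
Averaging over the independent $\Delta_k$ and over $n$ sums the Taylor series, so $\mathbb E[\zeta|c]=g(\mu')$.

To bound the number of samples, set $\alpha=0$ and $c'=c$ when $n>\log_2(1/\delta)$. This changes the mean by at most $2\Gamma\delta$. Both bounds now follow because $g$ is $2B\Gamma$-Lipschitz within distance $1/(2B)$ of $\mu$. ∎

Start with $\delta=2^{-2s^2}$. We nest the lemma to constant depth, always with $B,\Gamma\le\mathrm{poly}(\Lambda)$, and enlarge its bias parameter at each level. All biases are therefore $\tilde O(\delta)$. In the hidden layers, we take $\eta=1/12$ and project each estimate onto the ball of radius $3\Gamma$, so that it is bounded even on the exceptional event. We first describe the construction in exact arithmetic, for a fixed input $x$.

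**Centers and probes.** We construct a *center* $\hat h_j^\ell$ for every position and layer, and a randomized *probe* that estimates $h_i^\ell$. At layer 0, both equal the embedding. Call the centers of a layer *good* if all are within $1/(8\Lambda^2)$ of the true states. Cauchy's estimate makes each score map $2\Lambda^2$-Lipschitz near the true states, so good centers give scores with error at most 1.

Suppose that the centers below layer $\ell$ are good, and condition on them. Suppose also that probes of layer $\ell-1$ have norm at most $3\Lambda$ and bias $\tilde O(\delta)$. We omit the superscript $\ell-1$.

For one head at position $i$, put $\hat\sigma_j=\sigma(\hat h_i,\hat h_j)$. Draw $j$ with probability proportional to $e^{\hat\sigma_j}$, and define
$$g_j(h,h')=e^{\sigma(h,h')-\hat\sigma_j}\,\big(\nu(h'),\,1\big).$$
This map is holomorphic and bounded by $O(\Lambda)$ on a ball of radius $1/\mathrm{poly}(\Lambda)$ about $(h_i,h_j)$. Apply Lemma 9 to it, using fresh probes at $i$ and $j$. Averaged over $j$, the result estimates
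$$(Y,Z):=\mathbb E_j\,g_j(h_i,h_j)$$
with bias $\tilde O(\delta)$. Here $Z\in[1/e,e]$, and $Y/Z$ is exactly the head output $a_i$.

Now concatenate a probe at $i$ with one such estimate for each head. Apply Lemma 9 to independent copies of this vector and to the map that applies $F^\ell$ after forming the ratios $Y/Z$. That map is holomorphic and bounded by $\Lambda$ on a ball of radius $1/\mathrm{poly}(\Lambda)$ about the true argument. The result is a probe of layer $\ell$, with norm at most $3\Lambda$ and bias $\tilde O(\delta)$.

Each center of layer $\ell$ is an average of polylogarithmically many independent probes. By Hoeffding's inequality and induction, all centers are good except with probability $\mathrm{poly}(D)\delta$. The randomness used for the centers forms the seed $\theta_0$.

**Readouts.** Apply Lemma 9 with $\eta=1/(100s)$ to fresh probes of $h_i^L$. This randomness forms $\theta_i$, and we set $b_i=(c,c',\alpha)$.

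Let $g_a$ be the softmax probability of token $a$ as a function of the final state, and write $p_a=p_i(a|x)$. On a complex ball of radius $1/\mathrm{poly}(\Lambda)$, every logit moves by at most $1/10$. There $g_a$ is holomorphic and $|g_a|\le2p_a$. Given good centers and outside the exceptional event, the resulting estimates satisfy
$$|\zeta_a-p_a|\le\frac{p_a}{3s},\qquad \sum_a\zeta_a=1,\qquad \sum_a\big|\mathbb E[\zeta_a|c]-p_a\big|=\tilde O(\delta).$$
The middle identity holds because $\sum_ag_a=1$ identically.

The readout computes all $\zeta_a$ from $b_i$, deletes those below $1/(16D^2V)$, and samples proportionally to the rest by prefix sums. If this is undefined, it returns a fixed token. The deleted mass is at most $1/(16D^2)$.

For $x$ in the typical set of Definition 2, accuracy gives $p_a/q_i(a|x)=1+O(1/D)$ for every retained token. This proves (A1). The quantity in (A2) is at most
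$$\frac1{16D^2}+\frac1{2D^3}+\mathrm{poly}(D)\delta\le\frac1{10D^2}.$$

**Circuit size.** An embedding lookup uses $O(V)$ local gates and one max gate. To draw $j$ for a head, use $D$ local gates to add independent Gumbel variables to the scores $\hat\sigma_j$, append the lower-layer centers of $j$ to each result, and apply one max gate. The selected centers serve as queries for the recursive probes at $j$. All other operations in a probe act on polylogarithmically many bits and are local gates.

Since $L$ is fixed, a probe has constant depth and size $\tilde O(D)$. We use $\tilde O(D)$ probes, and each readout has size $\tilde O(V)$ and polylogarithmic depth. The wiring is a fixed pattern, and the seeds enter as constants.

Finally, polylogarithmically many bits of precision make every numerical error, and the total variation error of every discrete draw, at most $\delta$. For the Gumbel draws, this holds because two perturbed scores are within $\epsilon$ of each other with probability $O(D^2\epsilon)$. These errors are absorbed in the bounds above. ∎

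### A.6 Proof of Proposition 7

Arrange $m^2$ positions in $m$ rows of length $m$. Under $q$, the rows are independent, and each is uniform over the $m+1$ strings with at most one 1. The remaining position, the *sink*, holds 0.

Call a row *open* if no 1 has been revealed in it. In an open row with $n$ masks, a masked token is 1 with probability $1/(n+1)$. In any other row, it is 0.

**The transformer.** Assign the weights $1$, $D^{-6}$ and $D^6$ to the symbols $\mathtt M$, 0 and 1, respectively. Let the score from $i$ to a non-sink position $j$ be the logarithm of the weight of $x_j$, minus $12\log D$ times the Hamming distance between their binary row indices. This is a dot product in dimension $O(\log D)$.

Let $Z$ be the sum of the exponentials of these scores. At a masked position, $Z=n+O(D^{-5})$ in an open row, and $D^6\le Z\le D^7$ otherwise. It therefore suffices to output the log-odds $-\log Z$ with error $O(D^{-4})$.

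A head that gives the sink score $t$ and value 0, and gives all other positions value 1, outputs $Z/(Z+e^t)$. Moreover,
$$\log Z=\int_{\mathbb R}\Big(\frac Z{Z+e^t}-\frac1{1+e^t}\Big)\,dt .$$
The integrand is holomorphic for $|\mathrm{Im}\,t|\le\pi/2$, decays exponentially there, and has absolute integral $O(\log D)$ on each horizontal line. The trapezoidal rule with step $\Delta$ thus has error $O(e^{-\pi^2/\Delta}\log D)$ (Trefethen and Weideman, 2014, Theorem 5.1).

Take $\Delta=1/\log D$ and keep the nodes with $|t|\le12\log D$. An affine function of $O(\log^2D)$ head outputs then gives the required log-odds. A flag in the sink's embedding sets its own prediction.

**The lower bound.** Consider a $T$-step CTS algorithm, stopped if some row receives two ones. Let $H$ be its total number of draws in rows that are open at the start of the step.

Call such a draw *early* if its row has more than $m/2$ masks at that time. An early draw gives 1 with probability at most $2/m$. If the output is valid and $H\le m^2/100$, then at least $49m/50$ rows are closed by early draws. The expected number of early ones among the first $m^2/100$ draws is at most $m/50$. This event therefore has probability at most $1/49$.

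Drawing $k$ tokens of an open row in one step produces at least two ones with probability at least $k(k-1)/(2e(m+1)^2)$. Let $\Psi$ be the running sum of these bounds over rows and steps. Then $e^{\Psi}\mathbf 1[\text{valid so far}]$ is a supermartingale.

There are at most $mT$ terms, so Cauchy–Schwarz gives $\sum k(k-1)\ge H^2/(mT)-H$. If $T\le cm$ for a small absolute constant $c$, then $H>m^2/100$ implies $\Psi\ge2$. The output is thus valid with probability at most $1/49+e^{-2}<1/2$. ∎

### A.7 Proof of Proposition 8

Under the hypothesis, finding an orthogonal pair between two lists of $D-1$ binary vectors of dimension $\lceil\log^2D\rceil$ requires $D^{2-o(1)}$ work (Williams, 2005). Put the $i$-th vectors $\alpha_i,\beta_i$ of the two lists in the embedding of position $i$, ignoring its token. Use the last position as a sink, with query vector $\alpha_1$.

Give a non-sink position $j$ the score $-12\log D\,\langle\alpha_i,\beta_j\rangle$ and value 1. Give the sink the score $-6\log D$ and value 0. The head output $a_i$ is at least $1-D^{-6}$ if $\alpha_i$ has an orthogonal partner, and at most $D^{-5}$ otherwise.

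With log-odds $12\log D\,(a_i-1/2)$, this transformer is accurate for the point mass on the string that marks the vectors with a partner. One sample therefore solves the instance with probability at least $1-1/D$. ∎
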